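# Exact Mixing Conditions for Divergence Estimation with Data-Driven Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Silva and Narayanan proved that the plug-in divergence estimate on a data-dependent partition is strongly consistent, in an iterated limit, when the reference sample is i.i.d. and independent of the other sample. This paper determines how much dependence the estimate tolerates. It converges almost surely, with both sample sizes growing together, if the β-mixing coefficients of the reference sample decay at some polynomial rate and those of the other sample satisfy $\sum_k\beta(k)/k<\infty$. The two samples may depend on each other arbitrarily, and neither densities nor a finite divergence are required. For rectangular cells, α-mixing at the same rates is enough. Both rate conditions are necessary, already for the $l_m$-spacing scheme. Without a rate on the reference sample, no estimator is universally consistent.

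## I. Introduction

For Borel probability measures $P$ and $Q$ on $\mathbb R^d$, the Kullback–Leibler divergence is

$$D(P\|Q)=\int\log\frac{dP}{dQ}\,dP \tag{1}$$

if $P\ll Q$, and $+\infty$ otherwise. We consider its estimation from a sample $X_1,\dots,X_n$ with marginal $P$ and a reference sample $Y_1,\dots,Y_m$ with marginal $Q$.

Wang, Kulkarni and Verdú [2] proposed to compare the two empirical measures on a partition built from the reference sample. They proved consistency for statistically equivalent intervals and i.i.d. samples, and also examined the use of their algorithms on data with memory. Silva and Narayanan [1] treated general partition schemes through the combinatorial quantities of Lugosi and Nobel [3]. In [1], $n$ tends to infinity before $m$, the samples are mutually independent, and the reference sample is i.i.d., although the other may be ergodic. A smoothed version of the estimate is studied in [4]. The variational and nearest-neighbor analyses in [5]–[7] also concern independent observations.

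For dependent data there are consistency results for entropy estimates [8], $L_1$ bounds for histograms [9], and uniform laws of large numbers under β-mixing [10], [11]. Convergence in $L_1$ does not imply convergence of (1), however. A region that the reference sample has not yet visited can have very small probability and still produce a large error.

We identify the exact mixing rates under which the theorem of [1] holds with a joint limit. The rates differ for the two samples. Theorem 1 proves sufficiency and contains Theorems 1 and 2 of [1]. Theorem 2 applies it to statistically equivalent blocks in any dimension. Theorem 3 proves that neither rate can be relaxed, and Theorem 4 shows that every estimator needs some rate on the reference sample. To our knowledge these thresholds are new.

### A. Preliminaries

Logarithms are natural unless a base is shown. Partitions are finite and Borel. A *box* is a product of $d$ intervals of any kind.

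For a family $\mathcal A$ of partitions, $\mathcal M(\mathcal A)$ is the largest number of cells of a member. The growth function $\Delta_n^*(\mathcal A)$ is the largest number of distinct partitions that $\mathcal A$ induces on a set of at most $n$ points. For a signed measure $v$ we use the seminorm

$$\|v\|_{\mathcal A}=\sup_{\pi\in\mathcal A}\sum_{A\in\pi}|v(A)|.$$

A *partition scheme* is a sequence of maps $y_1^m\mapsto\pi_m(y_1^m)$, and $\mathcal A_m$ is the range of the $m$th map. As usual, the estimates and suprema below are assumed measurable.

LEMMA 1 (Lugosi and Nobel [3]): If $\mu_q$ is the empirical measure of $q$ i.i.d. points with law $\mu$, then for $u>0$,

$$\mathbb P(\|\mu_q-\mu\|_{\mathcal A}>u)\le4\Delta_{2q}^*(\mathcal A)\,2^{\mathcal M(\mathcal A)}e^{-qu^2/32}.$$

Let $Z=(Z_i)_{i\in\mathbb Z}$ be stationary, and consider its past $(Z_i)_{i\le0}$ and its future $(Z_i)_{i\ge k}$. The coefficient $\alpha_Z(k)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over past events $E$ and future events $F$. The coefficient $\beta_Z(k)$ is the total variation distance between the joint law of past and future and the product of their laws. Both are nonincreasing, $\alpha_Z\le\beta_Z$, and $\alpha_Z(k)\to0$ implies ergodicity. Noninteger arguments are rounded up.

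We use the following standard facts.

- **F1** (Berbee's coupling [13]). On an enlarged probability space there are i.i.d. variables $Z_1^*,\dots,Z_q^*$, distributed as $Z_0$, with $\mathbb P(Z_i^*\ne Z_{ik})\le\beta_Z(k)$.
- **F2** ([15, Theorem 5.1]). If $Z$ and $Z'$ are independent, then $\alpha_{(Z,Z')}\le\alpha_Z+\alpha_{Z'}$.
- **F3** (Dehling and Philipp [16]). Let $U$ and $V$ be functions of the past and the future, with values in a separable Hilbert space and norms at most $a$ and $b$. Then $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10ab\,\alpha_Z(k)$.
- **F4** (maximal ergodic inequality). If $(W_i)$ is stationary and nonnegative, then $\mathbb P(\sup_q q^{-1}\sum_{i=1}^qW_i>u)\le\mathbb EW_1/u$.
- **F5** (Donsker–Varadhan formula [17, Lemma 1.4.3]). On a Polish space, $D(P\|Q)$ is the supremum of $\int f\,dP-\log\int e^f dQ$ over bounded continuous $f$. By bounded pointwise approximation, bounded Lipschitz $f$ suffice.

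## II. Data-Dependent Partitions under Mixing

Let $X$ and $Y$ be stationary sequences on one probability space, with marginals $P$ and $Q$. Let $P_n$ and $Q_m$ be the empirical measures of $X_1^n$ and $Y_1^m$. Write $D_\pi(P\|Q)=\sum_{A\in\pi}P(A)\log(P(A)/Q(A))$ and $\pi_m=\pi_m(Y_1^m)$. The estimate of [1], [2] is

$$\hat D_{n,m}=D_{\pi_m}(P_n\|Q_m).$$

Let $G_m(\gamma)$ be the union of the cells of $\pi_m$ whose diameter exceeds $\gamma$.

THEOREM 1: Let $P$ and $Q$ be arbitrary. Suppose that, for some $l\in(0,1)$,

- **a)** $\mathcal M(\mathcal A_m)=O(m^l)$,
- **b)** $\log\Delta_m^*(\mathcal A_m)=O(m^l)$,
- **c)** every cell of $\pi_m$ contains at least one of $Y_1,\dots,Y_m$,
- **d)** $Q(G_m(\gamma))\to0$ almost surely, for every $\gamma>0$.

Let $\kappa$ stand for $\beta$. If all cells of the scheme are boxes, $\kappa$ may stand for $\alpha$ instead, and **b)** may then be omitted. Assume that

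$$\kappa_Y(k)=O(k^{-\theta})\quad\text{for some }\theta>0. \tag{2}$$

**(i)** Suppose also that

$$\sum_{k\ge1}\frac{\kappa_X(k)}{k}<\infty. \tag{3}$$

Then, for every $s>l$ and any dependence between $X$ and $Y$,

$$\lim_{m\to\infty,\ n\ge m^s}\hat D_{n,m}=D(P\|Q)\in[0,\infty]\quad\text{almost surely}.$$

In particular, $\hat D_{m,m}\to D(P\|Q)$ almost surely.

**(ii)** Suppose instead that $X$ is ergodic and independent of $Y$. Then $\lim_m\lim_n\hat D_{n,m}=D(P\|Q)$ almost surely.

*Proof:* We first bound the error of the empirical measures. In the next two lemmas, $Z$ is a stationary sequence in $\mathbb R^d$ with marginal $\mu$ and empirical measures $\mu_n$.

LEMMA 2: Let $\lambda\in(0,1)$ and $\delta=(1-\lambda)/5$. There is a constant $C=C(\lambda,d)$ such that

$$\mathbb E\|\mu_N-\mu\|_{\mathcal A}\le C\left(\kappa_Z(N^\delta)+N^{-\delta}\right)$$

in each of the following cases:

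- $\kappa=\beta$ and $\mathcal M(\mathcal A)+\log\Delta_N^*(\mathcal A)\le N^\lambda$;
- $\kappa=\alpha$, all cells are boxes, and $\mathcal M(\mathcal A)\le N^\lambda$.

Appendix I contains the proof. The mixing coefficient enters linearly, with no factor depending on the number of cells, and this is what yields exact thresholds.

LEMMA 3: Assume **a)**, and **b)** if $\kappa=\beta$, with $\kappa$ as in Theorem 1. For $s\in(l,1]$ put $\xi_m=\sup_{n\ge m^s}\|\mu_n-\mu\|_{\mathcal A_m}$.

1. If $\sum_k\kappa_Z(k)/k<\infty$, then $\xi_m\log m\to0$ almost surely.
2. If $\kappa_Z(k)=O(k^{-\theta})$ with $\theta>0$, then there is $\eta>0$ such that $\xi_m=O(m^{-\eta})$ almost surely.

*Proof of Lemma 3:* Choose $s'\in(l,s)$, then $\rho>1$ with $\rho l<s'$, and then $\lambda\in(\rho l/s',1)$. Set

$$M_j=\exp(\rho^j),\qquad N_j=\lceil M_j^{s'}\rceil,\qquad\mathcal B_j=\bigcup_{M_j\le m<M_{j+1}}\mathcal A_m.$$

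Take $j$ large, so that $N_j\le M_j^s\le M_j$. Since $M_{j+1}=M_j^\rho$, we have $\mathcal M(\mathcal B_j)=O(M_j^{\rho l})$. Under **b)** we also have

$$\log\Delta_{N_j}^*(\mathcal B_j)\le\log M_{j+1}+O(M_j^{\rho l}).$$

Both quantities are $o(N_j^\lambda)$, so Lemma 2 applies to $\mathcal B_j$ with $N=N_j$.

Cut $Z_1,Z_2,\dots$ into consecutive blocks of length $N_j$. Let $W_{j,i}$ be the $\|\cdot\|_{\mathcal B_j}$-distance between $\mu$ and the empirical measure of block $i$. Put $W_j^*=\sup_q q^{-1}\sum_{i\le q}W_{j,i}$. An incomplete last block contributes at most $2N_j/n$ to $\|\mu_n-\mu\|_{\mathcal B_j}$. The triangle inequality therefore gives

$$\xi_m\le W_j^*+4M_j^{s'-s}\qquad(M_j\le m<M_{j+1}). \tag{4}$$

By F4 and Lemma 2, with $c=s'\delta$,

$$\mathbb P(W_j^*>u)\le\frac Cu\left(\kappa_Z(M_j^c)+M_j^{-c}\right). \tag{5}$$

For the first claim take $u=\epsilon/\log M_{j+1}$, where $\epsilon>0$. Monotonicity of $\kappa_Z$ gives

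$$\kappa_Z(M_j^c)\log M_{j+1}\le\frac{\rho^2}{c(\rho-1)}\int_{M_{j-1}^c}^{M_j^c}\kappa_Z(x)\,\frac{dx}{x},$$

so (5) is summable in $j$. For the second claim take $u=M_j^{-c\min(\theta,1)/2}$, which again makes (5) summable. Both claims follow from the Borel–Cantelli lemma, (4), and $M_j>m^{1/\rho}$. □

We return to the theorem, where we may assume $s\le1$. By (2) and Lemma 3,

$$\zeta_m:=\|Q_m-Q\|_{\mathcal A_m}=O(m^{-\eta})\quad\text{almost surely}. \tag{6}$$

Put $D=D(P\|Q)$ and $\tilde D_m=D_{\pi_m}(P\|Q_m)$. When $D$ is finite,

$$|\hat D_{n,m}-D|\le|\hat D_{n,m}-\tilde D_m|+(\tilde D_m-D)^++(D-\tilde D_m)^+.$$

We treat the three terms in this order. The arguments for the first and third also settle the case $D=\infty$.

**Term 1:** For $x,y\in[0,1]$ and $u=|x-y|$,

$$|x\log x-y\log y|\le\int_0^u(1-\log z)\,dz=2u+u\log\frac1u\le u(2+2\log m)+m^{-2}.$$

By **c)**, the partition has at most $m$ cells, and $0\le\log(1/Q_m(A))\le\log m$ for each of them. Hence

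$$|\hat D_{n,m}-\tilde D_m|\le(2+3\log m)\|P_n-P\|_{\mathcal A_m}+\frac1m.$$

In case (i), Lemma 3 shows that the right side tends to zero almost surely, uniformly in $n\ge m^s$. The right side does not involve $Y$, so the joint law of the samples is irrelevant.

In case (ii), condition on $Y$ and apply the ergodic theorem to the countably many cells of $\pi_1,\pi_2,\dots$. Almost surely, $\lim_n\hat D_{n,m}=\tilde D_m$ for every $m$.

**Term 2:** Suppose $D<\infty$ and let $r=dP/dQ$. Since $r\log r\ge-1/e$, the function $\log^+r$ is $P$-integrable.

Fix $\epsilon>0$, and let $B_m$ be the union of the cells with $Q(A)>(1+\epsilon)Q_m(A)$. Then $Q(B_m)\le(1+1/\epsilon)\zeta_m$. By **c)** and the data processing inequality,

$$\tilde D_m=D_{\pi_m}(P\|Q)+\sum_{A:\,P(A)>0}P(A)\log\frac{Q(A)}{Q_m(A)}\le D+\epsilon+P(B_m)\log m.$$

Splitting $B_m$ according to the size of $r$ gives

$$P(B_m)\log m\le m^{\eta/2}Q(B_m)\log m+\frac2\eta\int_{\{r>m^{\eta/2}\}}\log r\,dP.$$

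The first summand tends to zero by (6), and the second by dominated convergence. Thus $\limsup_m\tilde D_m\le D$ almost surely.

**Term 3:** Work on the event of probability one where (6) holds and **d)** holds for all rational $\gamma>0$. Let $f$ be bounded with Lipschitz constant $K$. Let $f_m$ equal $\sup_Af$ on each cell $A\in\pi_m$. Then $f_m\ge f$ everywhere, and $f_m\le f+K\gamma$ outside $G_m(\gamma)$. Applying F5 on the finite set of cells,

$$\begin{aligned}
\tilde D_m&\ge\int f_m\,dP-\log\int e^{f_m}dQ_m\\
&\ge\int f\,dP-\log\left(e^{K\gamma}\int e^fdQ+e^{\sup f}\big[Q(G_m(\gamma))+\zeta_m\big]\right).
\end{aligned}$$

Let $m\to\infty$, then $\gamma\to0$, and then take the supremum over $f$. By F5, $\liminf_m\tilde D_m\ge D$, whether or not $D$ is finite. ■

REMARK 1: Conditions **a)**–**d)** follow from the corresponding conditions of [1], where every cell must hold at least on the order of $m^{(1+l)/2}$ reference points. Part (ii) with $Y$ i.i.d. therefore contains Theorems 1 and 2 of [1]. The series in (3) is familiar from Berbee's strong law for bounded mixing sequences [14].

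## III. Applications and Converse Results

### A. Statistically Equivalent Blocks

Assume that $Y$ has *no ties*: almost surely, no two of the $Y_i$ agree in any coordinate. Let $T_m$ be positive integers with $T_m^d\le m$. Cut $\mathbb R^d$ into $T_m$ slabs along the first axis, cut each slab into $T_m$ boxes along the second axis, and continue through all $d$ axes. On samples with ties, use the trivial partition.

Call the scheme *balanced* if, whenever a box holding $u$ reference points is cut, each piece receives between $1$ and $2u/T_m$ of them. Gessaman-type partitions, in which the counts are as equal as possible, are balanced.

The $l_m$-spacing scheme on the line is also balanced. It has $T_m=\lfloor m/l_m\rfloor$ intervals, separated at the order statistics of ranks $l_m,2l_m,\dots,(T_m-1)l_m$. Each interval holds between $l_m$ and $2l_m$ points.

THEOREM 2: Consider a balanced scheme with $T_m\to\infty$ and $T_m^d=O(m^l)$ for some $l\in(0,1)$. If $Y$ has no ties and satisfies (2) with $\kappa=\alpha$, then statements (i) and (ii) of Theorem 1 hold with $\kappa=\alpha$.

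*Proof:* The cells are boxes, and **a)** and **c)** are immediate. To check **d)**, let $S=[-K,K]^d$. In a cut along axis $i$, at most $2K/\gamma+2$ pieces both meet $S$ and have $i$th side longer than $\gamma$. A cell of diameter greater than $\gamma\sqrt d$ has some side longer than $\gamma$. Therefore

$$Q_m\big(G_m(\gamma\sqrt d)\big)\le Q_m(S^c)+\frac{d(4K/\gamma+4)}{T_m}.$$

The proof of (6) did not use **d)**, so $Q_m$ may be replaced by $Q$ on the left at a vanishing cost. By ergodicity, $Q_m(S^c)\to Q(S^c)$. Letting $K\to\infty$ proves **d)**. ■

REMARK 2: For spacings, Theorem 2 covers every $l_m=o(m)$ that exceeds some positive power of $m$, whereas [1] requires $l_m\approx m^\tau$ with $2/3<\tau<1$. For i.i.d. samples, [2] also allows more slowly growing $l_m$. The range $s>l$ cannot be extended to any $s<l$, because $\hat D_{n,m}\ge\log\big(m/(2nl_m)\big)$ for all data.

### B. Necessity of the Two Rates

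Let $d=1$, fix any $\tau\in(0,1)$, and use the spacing scheme with $l_m=\lceil m^\tau\rceil$. Since $\Delta_m^*(\mathcal A_m)\le(m+1)^{T_m}$, it satisfies **a)**–**c)** for $l\in(1-\tau,1)$.

It also satisfies **d)** for every ergodic $Y$ without ties. Indeed, $G_m(\gamma)\cap[-K,K]$ consists of a bounded number of intervals, so the Glivenko–Cantelli theorem for ergodic sequences can replace (6) in the last proof. The failures below are thus caused by the mixing rates alone.

THEOREM 3: Let $(a_k)$ be a nonincreasing sequence in $(0,1]$ tending to zero.

**(i)** Suppose $\sum_ka_k/k=\infty$. There are independent stationary sequences $X$ and $Y$, with $Y$ i.i.d., $\beta_X(k)\le a_k$ for all $k$, and $P=Q$ uniform on $(0,1)$, such that

$$\limsup_m\hat D_{m,m}=\infty\quad\text{almost surely}.$$

**(ii)** Suppose $a_k$ is not $O(k^{-\theta})$ for any $\theta>0$. There are independent stationary sequences $X$ and $Y$, with $X$ i.i.d., $Y$ without ties, and $\beta_Y(k)\le a_k$ for all $k$, such that $P$ and $Q$ have bounded densities, $D(P\|Q)<\infty$, and

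$$\limsup_m\hat D_{m,m}=\limsup_m\lim_n\hat D_{n,m}=\infty\quad\text{almost surely}.$$

*Proof:* Both examples use a process that moves in bursts. Let $(L_t,V_t)_{t\in\mathbb Z}$ be i.i.d. copies of a pair $(L,V)$, where $L$ is a positive integer with $\mathbb EL\le3/2$ and $V$ is real. Burst $t$ carries the *mark* $V_t$ and *covers* the times $t,\dots,t+L_t-1$.

Almost surely each time is covered by finitely many bursts. Let $Z_i$ be the mark of the earliest burst covering $i$. Then $Z$ is stationary. Call $t$ *free* if no earlier burst covers it. If $t$ is free, then $Z_i=V_t$ at every time covered by burst $t$.

LEMMA 4: A given time is free with probability at least $1/2$. For Borel $B$ and $k\ge1$,

$$\tfrac12\mathbb E[L;V\in B]\le\mathbb P(Z_0\in B)\le\mathbb E[L;V\in B],\qquad\beta_Z(k)\le2\,\mathbb E(L-k)^+.$$

The last bound also holds for $(Z_i+U_i)$, where $(U_i)$ is i.i.d. and independent of the bursts.

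*Proof of Lemma 4:* A time fails to be free with probability at most $\sum_{u\ge1}\mathbb P(L>u)=\mathbb EL-1\le1/2$.

The upper bound on $\mathbb P(Z_0\in B)$ is a union bound over bursts. For the lower bound, the events $\{t\text{ is free},\,L_t>-t,\,V_t\in B\}$, $t\le0$, are disjoint and imply $Z_0\in B$. Moreover, whether $t$ is free is independent of $(L_t,V_t)$.

Finally, replace the bursts $t\le0$ by independent copies. The resulting future from time $k$ has the original law and is independent of the original past. It agrees with the original future unless an old or new burst $t\le0$ covers $k$. This has probability at most $2\sum_{u\ge k}\mathbb P(L>u)=2\mathbb E(L-k)^+$. The same coupling works after adding $U_i$. □

Every cell $A$ has $Q_m(A)\le4m^{\tau-1}$. Merging all the other cells shows that, for any probability measure $\nu$,

$$D_{\pi_m}(\nu\|Q_m)\ge\nu(A)\log\frac1{Q_m(A)}-\log2\ge(1-\tau)\,\nu(A)\log m-\log8. \tag{7}$$

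**Part (i):** Let $V$ be uniform on $(0,1)$ and independent of $L$. Put

$$\mathbb P(L=j+1)=\frac{a_j-a_{j+1}}{2j}\qquad(j\ge1),$$

with the remaining mass at $L=1$. Then $\mathbb E(L-k)^+\le a_k/2$ for all $k\ge1$, and in particular $\mathbb EL\le3/2$. The sequence $X=Z$ has a uniform marginal, and $\beta_X(k)\le a_k$ by Lemma 4. Also,

$$\mathbb E[L\log L]\ge\frac12\sum_j(a_j-a_{j+1})\log(j+1)=\frac12\sum_ka_k\log\left(1+\frac1k\right)=\infty.$$

Fix $K>0$. The numbers $h_t=\mathbb P(L\log L>Kt)$, $t\ge1$, are nonincreasing and have infinite sum. By the ergodic theorem, the free times have density at least $1/2$. Summation by parts then gives $\sum_{t\ge1,\ t\text{ free}}h_t=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many free $t\ge1$ satisfy $L_t\log L_t>Kt$.

Since $\mathbb EL<\infty$, we also have $L_t\le t$ for all large $t$. For a large time $t$ as above, take $m=2t$. The sample $X_1^m$ contains at least $Kt/\log m$ equal values, so some cell has $P_m(A)\ge K/(2\log m)$. By (7),

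$$\limsup_m\hat D_{m,m}\ge K(1-\tau)/2-\log8.$$

Letting $K\to\infty$ through the integers proves (i).

**Part (ii):** The hypothesis gives $\liminf_k\log(1/a_k)/\log k=0$. We can therefore choose $2\le k_1<k_2<\cdots$ such that

$$\log k_j\ge4^j\log(2/\epsilon_j),\qquad\text{where }\epsilon_j=2^{-j-1}a_{k_j}.$$

Give $(L,V)$ mass $\epsilon_j/k_j$ at $(k_j,j)$ for $j\ge1$, and the remaining mass at $(1,0)$. Then

$$\mathbb E(L-k)^+\le\sum_{j:\,k_j>k}\epsilon_j\le a_k/2.$$

Let $Y_i=Z_i+U_i$, with $U_i$ uniform on $(0,1)$. This sequence has no ties, and $\beta_Y(k)\le a_k$. Its marginal $Q$ is uniform on each interval $I_j=(j,j+1)$. By Lemma 4, $Q(I_0)\ge1/4$ and $Q(I_j)\ge\epsilon_j/2$ for $j\ge1$.

Let $P$ be uniform on each $I_j$, with mass $p_j=2^{-j}/\log(2/\epsilon_j)$ for $j\ge1$ and the rest on $I_0$. Then

$$D(P\|Q)\le\log4+\sum_{j\ge1}p_j\log(2/\epsilon_j)=\log4+1,\qquad p_j\log k_j\ge2^j.$$

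Take $m=k_j$. The sample $Y_1^m$ can visit $I_j$ only if a burst with mark $j$ starts in $(1-k_j,k_j]$. This has probability at most $2\epsilon_j$. By Chebyshev's inequality,

$$\mathbb P\big(P_m(I_j)<p_j/2\big)\le\frac4{k_jp_j}\le4\cdot2^{-j}.$$

Both bounds are summable. Hence, almost surely for all large $j$, the interval $I_j$ lies within one cell and $P_m(I_j)\ge p_j/2$. By (7), both $\hat D_{m,m}$ and $\lim_n\hat D_{n,m}=D_{\pi_m}(P\|Q_m)$ are then at least $(1-\tau)2^{j-1}-\log8$. ■

Since $\alpha\le\beta$, Theorems 2 and 3 give the following characterization.

COROLLARY 1: Let $(a_k)$ and $(b_k)$ be nonincreasing sequences in $(0,1]$ tending to zero. Let $\kappa$ be either $\alpha$ or $\beta$, and let $l_m=\lceil m^\tau\rceil$ with $0<\tau<1$. The following are equivalent.

1. The spacing estimate satisfies $\hat D_{m,m}\to D(P\|Q)$ almost surely whenever $\kappa_X(k)\le a_k$ and $\kappa_Y(k)\le b_k$ for all $k$, and $Y$ has no ties.
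2. $\sum_ka_k/k<\infty$, and $b_k=O(k^{-\theta})$ for some $\theta>0$.

### C. Arbitrary Estimators

Theorem 3 concerns the plug-in estimate with a polynomial number of cells. It does not exclude other methods tuned to a slower known rate. The next result shows that no method works for all rates, even when $P$ is known. Its diagonal argument is in the spirit of Adams and Nobel [12], who ruled out universal density estimation from ergodic samples.

THEOREM 4: There is a distribution $P$ with a density on $\mathbb R$ that has the following property. For every sequence of estimators $F_m(Y_1^m)$, there is a stationary $Y$ with $\beta_Y(k)\to0$ such that $Q$ has a density, $D(P\|Q)<\infty$, and $F_m$ does not converge to $D(P\|Q)$ in probability.

*Proof:* Let $P$ be uniform on each $I_v=(v,v+1)$, with mass $p_v=2^{-v-1}$ for $v\ge0$. Use $Y_i=Z_i+U_i$ as above. In the law of $(L,V)$, each mark $v\ge1$ is in one of three states:

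- *ordinary:* mass $p_v$ at $(1,v)$;
- *suppressed:* mass $w_v\in(0,p_v/2]$ at $(1,v)$;
- *restored:* mass $w_v$ at $(1,v)$ and mass $p_v/k$ at $(k,v)$, for some $k\ge2$.

The remaining mass, at least $1/2$, is at $(1,0)$. We always have $\mathbb EL\le3/2$, so $\beta_Y(k)\to0$.

If no mark is suppressed, Lemma 4 gives $Q(I_v)\ge p_v/2$ for all $v$, and so $D(P\|Q)\le\log2$. If exactly one mark $v$ is suppressed, then $w_v/2\le Q(I_v)\le w_v$. In that case $D(P\|Q)$ is finite, and it exceeds $2$ when $w_v$ is small enough.

Moving mass $w$ between $(k,v)$ and $(1,0)$ changes the law of $Y_1^m$ by at most $w(m+k-1)$ in total variation, because only bursts starting in $(1-k,m]$ matter. Bounds for several moves add. Deleting a mark $v$ in any state therefore costs at most $(m+1)p_v$. It follows that changing the states of all marks $v\ge u$ costs at most $2(m+1)2^{-u}$.

Suppose $F_m$ is consistent for all these processes with at most one suppressed mark. Begin with every mark ordinary, $v_1=2$ and $m_0=1$. At stage $j$, do the following.

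1. Suppress $v_j$ so that $2<D(P\|Q)<\infty$. Choose $m_j>m_{j-1}$ with $\mathbb P(F_{m_j}>2)>3/4$.
2. Restore $v_j$ with $k=m_j$. This changes the law of $Y_1^{m_j}$ by at most $2p_{v_j}\le1/4$.
3. Choose $v_{j+1}>v_j$ with $2(m_j+1)2^{-v_{j+1}}\le1/4$.

In the final process every $v_j$ is restored and all other marks are ordinary. Thus $D(P\|Q)\le\log2$, while $\mathbb P(F_{m_j}>2)>1/4$ for every $j$. This contradicts consistency. ■

## Appendix I: Proof of Lemma 2

The left side is at most $2$, so we may assume that $N$ is large. Let $q$ be the largest power of two not exceeding $N^{1-\delta}/2$, and let $k=\lfloor N/q\rfloor$. Then $q>N^{1-\delta}/4$ and $k\ge N^\delta$.

The first $kq$ indices form $k$ progressions of step $k$, and fewer than $q$ indices remain. Let $\nu$ be the empirical measure of $Z_k,Z_{2k},\dots,Z_{qk}$. By stationarity,

$$\mathbb E\|\mu_N-\mu\|_{\mathcal A}\le\mathbb E\|\nu-\mu\|_{\mathcal A}+N^{-\delta}. \tag{8}$$

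**The case $\kappa=\beta$.** We compare with independent observations, as in [10], [11]. By F1 and Lemma 1 with $u=N^{-\delta}$, and since $2q\le N$,

$$\mathbb E\|\nu-\mu\|_{\mathcal A}\le2\beta_Z(k)+N^{-\delta}+8\exp\left(N^\lambda-N^{1-3\delta}/128\right).$$

As $1-3\delta>\lambda$, the claim follows from (8).

**The case $\kappa=\alpha$.** The coupling F1 does not hold with $\alpha$ in place of $\beta$. We instead double the sample size repeatedly, as in classical moment bounds for mixing sums [18], and follow a smoothed $\ell_1$ norm through the doublings.

*Step 1: reduction to a grid.* Apply the randomized distributional transform [19] to each coordinate of each $Z_i$, using independent auxiliary uniform variables. The new sequence is stationary, its coordinates are uniform on $(0,1)$, and by F2 its α-coefficients are no larger. The original sequence is recovered almost surely by the coordinatewise quantile map, under which preimages of boxes are boxes. We may thus assume that $\mu$ lives on $(0,1)^d$ and has uniform coordinates.

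Let $J=\lceil\log_2N\rceil$, and let $\Omega$ be the set of grid cubes of side $2^{-J}$. A *grid box* is a box that is a union of these cubes. Regard $v\in\mathbb R^\Omega$ as a signed measure, and let $\|v\|_\square$ be the maximum of $\sum_B|v(B)|$ over collections of at most $N^\lambda$ disjoint grid boxes.

Take $\pi\in\mathcal A$. For $A\in\pi$, let $A^\circ$ be the union of the cubes contained in $A$, which is a grid box or is empty. The complement $E$ of $\bigcup_AA^\circ$ has $\mu(E)\le2dN^{\lambda-1}$. Moreover,

$$\sum_{A\in\pi}|(\nu-\mu)(A\setminus A^\circ)|\le\nu(E)+\mu(E)\le2\mu(E)+\sum_{A\in\pi}|(\nu-\mu)(A^\circ)|.$$

Consequently,

$$\|\nu-\mu\|_{\mathcal A}\le2\|\nu-\mu\|_\square+4dN^{\lambda-1}. \tag{9}$$

*Step 2: a Euclidean norm.* Define

$$|v|^2=(J+1)^{-d}\sum_Bv(B)^2,$$

where $B$ ranges over products of dyadic intervals of length at least $2^{-J}$. Each cube lies in exactly $(J+1)^d$ such products. Hence the unit mass $e_z$ at the cube containing $z$ has $|e_z|=1$.

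Every grid box is a disjoint union of at most $(2J+2)^d$ dyadic products. By the Cauchy–Schwarz inequality,

$$\|v\|_\square\le\min\{\|v\|_1,\ R|v|\},\qquad R^2=2^d(J+1)^{2d}N^\lambda. \tag{10}$$

*Step 3: smoothing.* For $t>0$, consider the Moreau envelope

$$\Psi_t(v)=\min_{g\in\mathbb R^\Omega}\left\{\frac{|g|^2}{t}+\|v-g\|_1\right\}.$$

By strict convexity its minimizer $g_t(v)$ is unique, and therefore odd in $v$. Using $g_t(v)+g_t(w)$ and $g_t(v)$ as trial points gives

$$\Psi_t(v+w)\le\Psi_t(v)+\Psi_t(w)+\frac2t\langle g_t(v),g_t(w)\rangle, \tag{11}$$

$$\Psi_{2t}(v)\le\Psi_t(v)-\frac{|g_t(v)|^2}{2t}. \tag{12}$$

Let $H=\lceil\delta\log_2N\rceil$ and $t_h=2^{H+h}$ for $1\le h\le H$, so that $2N^\delta\le t_h\le4N^{2\delta}$. Put

$$\Psi=\frac1H\sum_{h=1}^H\Psi_{t_h},\qquad\Gamma(v)=\left(\frac{g_{t_h}(v)}{\sqrt{t_h}}\right)_{h=1}^H.$$

Here $\Gamma$ takes values in the orthogonal sum of $H$ copies of $(\mathbb R^\Omega,|\cdot|)$. Averaging (11), and telescoping (12) with $0\le\Psi_t(v)\le\|v\|_1$, we obtain

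$$\Psi(v+w)\le\Psi(v)+\Psi(w)+\frac2H\langle\Gamma(v),\Gamma(w)\rangle,\qquad|\Gamma(v)|^2\le2\|v\|_1. \tag{13}$$

By (10), $\|v\|_\square\le R|g|+\|v-g\|_1$ for every $g$, and $R|g|\le|g|^2/t+R^2t/4$. The trial point $g=v$ gives $\Psi_t(v)\le|v|^2/t$. Hence

$$\|v\|_\square\le\Psi(v)+R^2N^{2\delta},\qquad\Psi(v)\le\tfrac12N^{-\delta}|v|^2. \tag{14}$$

*Step 4: doubling.* Let $Z'$ be an independent copy of $Z$, and put

$$S_u=\sum_{i=1}^u\left(e_{Z_{ik}}-e_{Z'_{ik}}\right).$$

The vectors $S_u$ and $S_{2u}-S_u$ have the same symmetric law, and their $\ell_1$ norms are at most $2u$. Since $\Gamma$ is odd, their images under $\Gamma$ have mean zero. By (13), these images have squared norm at most $4u$. They depend on parts of $(Z,Z')$ separated by $k$ time steps, so F2 and F3 give

$$\mathbb E\langle\Gamma(S_u),\Gamma(S_{2u}-S_u)\rangle\le80u\,\alpha_Z(k).$$

By (13) again,

$$\frac{\mathbb E\Psi(S_{2u})}{2u}\le\frac{\mathbb E\Psi(S_u)}u+\frac{80\,\alpha_Z(k)}H.$$

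Going from $u=1$ to $u=q$ takes $\log_2q\le H/\delta$ doublings, and $\Psi(S_1)\le2N^{-\delta}$ by (14). Jensen's inequality and (14) now yield

$$\mathbb E\|\nu-\mu\|_\square\le\frac{\mathbb E\|S_q\|_\square}{q}\le2N^{-\delta}+\frac{80}{\delta}\alpha_Z(k)+\frac{R^2N^{2\delta}}q.$$

The last term is $O\big((\log N)^{2d}N^{-2\delta}\big)$. Together with (8), (9) and $k\ge N^\delta$, this proves the lemma. ■
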